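# The Exact Adaptivity Gap for Influence Maximization with Linear Threshold Model on In-Arborescences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much adaptivity helps in influence maximization on an in-arborescence, when any $k$ vertices may be seeded and full-adoption feedback is available. For the linear threshold model, [TWY23] bounded the adaptivity gap by $\frac{4e^2}{e^2-1}\approx 4.63$ through a reduction to the independent cascade model. Combined with a recent theorem of [dAH26], the same reduction gives $4$. The lower bound known from [CP19] is $\frac{e}{e-1}\approx 1.58$.

We determine the gap exactly. It equals $\rho=\frac{t}{t-1}\approx 2.1885$, where $t$ is the positive solution of $t+e^{-t}=2$. For each fixed budget $k$, the gap lies between $\rho-\frac{2}{\sqrt k}$ and $\rho-\frac{4}{5k}$. The lower bound holds already for in-degree at most two, and shows that on in-arborescences the linear threshold model has a strictly larger gap than the independent cascade model. The upper bound holds on in-arborescences for every general threshold model, submodular or not.

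## 1 Introduction

In the *influence maximization problem* [DR01, RD02], one chooses $k$ seeds in a social network so that a random diffusion started from them reaches as many vertices as possible in expectation. The two standard descriptions of the diffusion are the *independent cascade model* (IC) and the *linear threshold model* (LT) of [KKT03].

In *adaptive influence maximization* [GK11], the seeds are chosen one at a time. With *full-adoption feedback*, each cascade is observed to its end before the next choice is made. The *adaptivity gap* is the supremum of the ratio between the best adaptive spread and the best non-adaptive spread. It measures how much can be lost by committing to all seeds in advance.

In-arborescences, the rooted trees whose edges point towards the root, are a basic test case. Under the IC model, [CP19] placed their gap in $[\frac{e}{e-1},\frac{2e}{e-1}]$. The upper bound was lowered to $\frac{2e^2}{e^2-1}$ in [DPV23], and recently to $2$ in [dAH26, Theorem 3], which covers all bi-directed forests.

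The LT model has an additional source of adaptive gain: when one in-edge of a vertex turns out to be blocked, its other in-edges become more likely to be live. Tao, Wang and Yang [TWY23] compensated for this effect by doubling the budget, and showed that on in-arborescences the LT gap is at most twice the IC gap. This gave their bound of $\frac{4e^2}{e^2-1}$, and with [dAH26] it now gives $4$. The lower bound $\frac{e}{e-1}$ of [CP19] also applies to the LT model, because it is proved on a directed path, where the two models coincide. We are not aware of better bounds.

### 1.1 Our Results

Throughout the paper, $t\approx1.8414$ is the unique positive solution of $t+e^{-t}=2$, and
$$\rho:=\frac{t}{t-1}\approx 2.1885 .$$
Every vertex may be seeded, and the only constraint is the number of seeds. Our main result closes the interval $[\frac{e}{e-1},4]$.

**Theorem 1.** *The adaptivity gap for in-arborescences under the linear threshold model with full-adoption feedback is $AG_{\rm LT}=\rho$. More precisely, for every $k\ge1$, the gap with budget $k$ satisfies*
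$$\rho-\frac{2}{\sqrt k}\;\le\; AG_{\rm LT}(k)\;\le\;\rho-\frac{4}{5k}.$$
*The lower bound holds even for in-arborescences of in-degree at most two.*

Since $\rho>2$, the LT gap on in-arborescences is strictly larger than the IC gap. In fact, the LT model is the worst case in a much larger class. In a *monotone model* (Sect. 2.2), each vertex independently draws a monotone rule that says which nonempty sets of active in-neighbors activate it. This class contains the triggering and general threshold models, and it does not require submodularity.

**Theorem 2.** *For every monotone model on an in-arborescence $G$ with full-adoption feedback, and every $k\ge1$, the optimal adaptive and non-adaptive spreads satisfy*
$$\mathrm{OPT}_A(G,k)\le\Big(\rho-\frac4{5k}\Big)\,\mathrm{OPT}_N(G,k).$$

**Table 1.** Adaptivity gaps for in-arborescences with full-adoption feedback. The bounds in bold are proved here.

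| Diffusion model | Lower bound | Upper bound |
|---|---|---|
| Independent cascade | $\frac{e}{e-1}$ [CP19] | $2$ [dAH26] |
| Linear threshold, earlier work | $\frac{e}{e-1}$ [CP19] | $\frac{4e^2}{e^2-1}$ [TWY23]; $4$ using [dAH26] |
| Linear threshold | $\boldsymbol{\rho\approx2.1885}$ | $\boldsymbol{\rho}$ |
| Worst case over monotone models | $\boldsymbol{\rho}$ | $\boldsymbol{\rho}$ |

### 1.2 Related Works

The IC, LT, triggering and general threshold models were formulated for influence maximization in [KKT03]. On in-arborescences, an optimal non-adaptive seed set under the LT model can be computed in polynomial time [WWC16]. By Theorem 1, this set achieves at least a $1/\rho>0.456$ fraction of the adaptive optimum, and no non-adaptive algorithm can guarantee a larger constant than $1/\rho$.

The information carried by a blocked edge in the LT model has been exploited in other settings. For bipartite influence maximization, [FS19] obtained a tight gap of $2$. When only prescribed candidates may be seeded, [CPST22] showed that the gap is unbounded. Our lower bound combines this effect with the directed path of [CP19].

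Our upper bound also draws on earlier ideas. Building a non-adaptive solution from a simulated run of an adaptive policy is standard in stochastic probing [GNS17], and was used for myopic feedback in [PC19]. The fact that each cascade in an in-arborescence leaves at most one boundary vertex is central to [CP19]. The inactive exposed vertices defined below correspond to the *critical points* of [TWY23]. Our rounding step is systematic sampling [Mad49]. The new ingredients are a decomposition of the exposed vertices into few paths of small total length, and an inequality for covering such paths with exactly the original budget.

## 2 Preliminaries

An *in-arborescence* $G=(V,E)$ is a finite rooted tree in which every edge $(u,v)$ goes from a child $u$ to its parent $v$. We write $\mathrm{Child}(v)$ for the set of children of $v$.

### 2.1 Linear Threshold Model

Each edge has a weight $p_{u,v}\ge0$, with $\sum_u p_{u,v}\le1$ for every $v$. We use the live-edge form of the model [KKT03]. Independently of the other vertices, each vertex $v$ selects at most one in-edge, choosing $(u,v)$ with probability $p_{u,v}$. Selected edges are *live* and the others are *blocked*. A seed set $S$ activates the set $R(S)$ of vertices reachable from $S$ along live edges.

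### 2.2 Monotone Models

In a *monotone model*, each vertex $v$ has a random *rule* $F_v:2^{\mathrm{Child}(v)}\to\{0,1\}$. Every rule is nondecreasing and satisfies $F_v(\emptyset)=0$, and the rules of different vertices are independent. The active set $R(S)$ is defined from the leaves upwards by
$$v\in R(S)\iff v\in S\ \text{ or }\ F_v\big(R(S)\cap \mathrm{Child}(v)\big)=1 .$$
By induction, $R(S)$ is nondecreasing in $S$. For an edge $(u,v)$, we put
$$p_{u,v}:=\Pr[F_v(\{u\})=1].$$

The LT and IC models, and all triggering models, are obtained by letting $F_v(A)=1$ exactly when a live edge enters $v$ from $A$. In the LT model, $p_{u,v}$ is then the edge weight. A general threshold model is obtained by letting $F_v(A)=1$ exactly when $f_v(A)\ge\theta_v$. Here $f_v$ is a nondecreasing function with $f_v(\emptyset)=0$, and the thresholds $\theta_v$ are independent and uniform on $(0,1]$.

### 2.3 Non-adaptive Influence Maximization

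The *influence spread* of $S$ is $\sigma(S):=\mathbf E\,|R(S)|$, and
$$\mathrm{OPT}_N(G,k):=\max_{|S|\le k}\sigma(S).$$
The diffusion model is regarded as part of the instance $G$.

### 2.4 Adaptive Influence Maximization

An adaptive policy chooses seeds $s_1,\dots,s_k$ in $k$ rounds, with repetitions allowed. After round $i$, it observes the active set $R(\{s_1,\dots,s_i\})$. In a live-edge model, it also observes which edges leaving active vertices are live. The largest expected final number of active vertices is $\mathrm{OPT}_A(G,k)$. A randomized policy is a mixture of deterministic ones, so deterministic policies suffice.

Call a vertex *exposed* if it is active or has an active child. We prove the upper bound even for policies that observe the whole rule $F_v$ of every exposed vertex $v$. The policy in our lower bound uses only the active set. The results therefore hold for every form of feedback between these two, including the versions of full-adoption feedback in [CP19] and [TWY23].

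### 2.5 Adaptivity Gap

With $G$ ranging over in-arborescences under the LT model, define
$$AG_{\rm LT}(k):=\sup_G\frac{\mathrm{OPT}_A(G,k)}{\mathrm{OPT}_N(G,k)},\qquad AG_{\rm LT}:=\sup_{k\ge1}AG_{\rm LT}(k).$$

We record some facts about $t$. The function $\tau+e^{-\tau}$ is strictly increasing on $[0,\infty)$. It is below $2$ at $1.84$ and above $2$ at $1.85$, so $1.84<t<1.85$. Put $\beta:=1-(1+t)e^{-t}$. Substituting $e^{-t}=2-t$ gives
$$\beta=t^2-t-1\in(0.54,\,0.58),\qquad 1+\beta=t(t-1),\qquad \beta+e^{-t}=(t-1)^2. \tag{1}$$

## 3 Upper Bound for In-Arborescence

In this section we prove Theorem 2. Fix a monotone model on an in-arborescence $G$, and a budget $k$.

Define the *length* of an edge $(u,v)$ to be $1-p_{u,v}$, and the length of a path to be the sum of its edge lengths. A single vertex is a path of length zero. The proof has two main steps. We first show that the vertices exposed by an adaptive policy form at most $k$ paths, whose total length is unlikely to be much more than $k$. We then cover these paths with $k$ non-adaptive seeds.

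The two steps are connected by the following quantity. Let $P(u,v)$ be the product of the values $p_{w,w'}$ along the directed path from $u$ to $v$. We set $P(v,v)=1$, and $P(u,v)=0$ if there is no such path. For $U\subseteq V$, let
$$c_v(U):=\max_{u\in U}P(u,v),\qquad c(U):=\sum_{v\in V}c_v(U),$$
with $c_v(\emptyset)=0$.

If $s\in S$ and $F_{w'}(\{w\})=1$ for every edge $(w,w')$ on the path from $s$ to $v$, then $v\in R(S)$ by monotonicity. This event has probability $P(s,v)$. Maximizing over $s$ and summing over $v$ gives
$$\sigma(S)\ge c(S). \tag{2}$$
Also, $P(s,v)\ge P(s,u)P(u,v)$ for all $s,u,v$, so
$$c_v(S)\ge c_u(S)\,P(u,v). \tag{3}$$

Our first lemma describes what an adaptive policy can achieve.

**Lemma 3.** *For every deterministic policy with budget $k$, there are a random set $U\subseteq V$ and a random variable $X\ge0$ with the following properties.*

1. *In every outcome, $U$ can be partitioned into at most $k$ directed paths of total length at most $kX$.*
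2. *$\mathbf E[X-1]=-1/k$ and $\mathbf E[(X-1)^2]\le 1/k$.*
3. *The expected spread of the policy is at most $\mathbf E[c(U)]$.*

*Proof.* We run the policy and read the rule of a vertex only when that vertex becomes exposed. A new seed can change only its own status and that of its ancestors. Moreover, an ancestor can change only if its child on the path from the seed changes. So round $i$ can be carried out as follows.

- If $s_i$ is already active, the round ends. Otherwise, activate $s_i$, read its rule if it is still unread, and set $u=s_i$.
- While $u$ has an inactive parent $v$, read $F_v$ if it is still unread, and evaluate it on the active children of $v$. If the value is $1$, activate $v$ and set $u=v$. If the value is $0$, end the round.

At the end of each round, the rules that have been read are exactly those of the exposed vertices. The next rule to be read is always determined by the rules already read. Hence, conditionally on the history, the unread rules are independent and have their original distributions.

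Call the edge $(u,v)$ *fresh* if $F_v$ is read for the first time in the loop step that follows the activation of $u$. At that moment, $u$ is the only active child of $v$. The fresh edge *fails* if $F_v(\{u\})=0$. Given the history before $F_v$ is read, this has probability $1-p_{u,v}$. A failure ends the round, so each round contains at most one failure.

Let $U$ consist of the vertices exposed after round $k-1$, together with $s_k$. This set is determined by the first $k-1$ rounds.

*The paths.* Consider the fresh edges of the first $k-1$ rounds, including those that fail. Their endpoints lie in $U$. A vertex has at most one fresh in-edge, since its rule is first read only once. It has at most one out-edge, since $G$ is an in-arborescence. These edges therefore partition $U$ into directed paths.

The first vertex of each path is either $s_k$ or a vertex whose rule was first read when it was seeded. Thus there are at most $k$ paths. Let $\Lambda$ be their total length.

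*The total length.* List these fresh edges in order of occurrence. For $1\le j\le |V|$, let $Q_j$ be the length of the $j$-th edge, and let $I_j$ be the indicator that it fails. Set $Q_j=I_j=0$ if there is no $j$-th edge. Then
$$\Lambda=\sum_jQ_j,\qquad \sum_j I_j\le k-1 .$$

Let $\mathcal H_j$ be the history just before the rule at the head of the $j$-th edge is read, or the history of all $k-1$ rounds if there is no such edge. It determines $Q_1,\dots,Q_j$ and $I_1,\dots,I_{j-1}$. Given $\mathcal H_j$, the variable $I_j$ is Bernoulli with mean $Q_j$. Hence $M:=\sum_j(Q_j-I_j)$ is a sum of martingale differences. It follows that $\mathbf E[M]=0$ and
$$\mathbf E[M^2]=\sum_j\mathbf E[Q_j(1-Q_j)]\le\sum_j\mathbf E[Q_j]=\sum_j\mathbf E[I_j]\le k-1 .$$

Define $X:=(M+k-1)/k$. Then $kX\ge M+\sum_jI_j=\Lambda\ge0$, which proves property 1. Since $X-1=(M-1)/k$, we have
$$\mathbf E[X-1]=-\frac1k,\qquad \mathbf E[(X-1)^2]=\frac{\mathbf E[M^2]+1}{k^2}\le\frac1k,$$
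which is property 2.

*The last round.* Condition on the first $k-1$ rounds. We show that each vertex $v$ is finally active with conditional probability at most $c_v(U)$. For $v\in U$ this is immediate, since $c_v(U)=1$.

A vertex $v\notin U$ is inactive before round $k$, and it can become active only if it is a proper ancestor of $s_k$. In that case, let $u$ be the last vertex of $U$ on the path from $s_k$ to $v$. Every later vertex on this path is unexposed before round $k$, so it has no active child and its rule is unread. Activating $v$ therefore requires $F_{w'}(\{w\})=1$ for every edge $(w,w')$ between $u$ and $v$. This has conditional probability $P(u,v)\le c_v(U)$. Summing over $v$ and taking expectations proves property 3. ∎

We next cover a family of paths non-adaptively. Each path is charged one price for its first vertex and another for each unit of length.

**Lemma 4.** *Suppose that $U\subseteq V$ is partitioned into $m$ directed paths of total length $\Lambda$. Let $\tau>0$ and $\alpha=(1-e^{-\tau})/\tau$. If $\alpha m+\Lambda/\tau\le k$, then*
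$$\mathrm{OPT}_N(G,k)\ge\alpha\, c(U).$$

*Proof.* Give mass $\alpha$ to the first vertex of each path. Give mass $(1-p_{u,v})/\tau$ to every other vertex $v$, where $u$ is its predecessor on its path. The total mass is $\alpha m+\Lambda/\tau\le k$.

Represent each vertex by a half-open interval whose size is its mass. Place these intervals consecutively in $[0,k)$, one path after another, following the direction of each path. Draw $\xi$ uniformly from $[0,1)$, and let $S$ be the set of vertices whose intervals meet $\xi+\mathbb Z$. Exactly $k$ points of $\xi+\mathbb Z$ lie in $[0,k)$, so $|S|\le k$ for every $\xi$.

We claim that
$$\mathbf E_\xi[c_u(S)]\ge\alpha\qquad\text{for every }u\in U. \tag{4}$$

Fix one of the paths, with vertices $u_0,u_1,\dots$ in order, and let $b_j$ be the right endpoint of the interval of $u_j$. Define $g_j:\mathbb R\to[0,1]$ to equal $P(u_i,u_j)$ on the interval of $u_i$ for each $0\le i\le j$, and $0$ elsewhere. For $r\in[0,1]$, put
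$$W_j(r):=\int_{b_j-r}^{b_j}g_j(z)\,dz,\qquad \varphi(r):=\frac{1-e^{-\tau r}}{\tau}.$$

The window $[b_j-1,b_j)$ contains exactly one point of $\xi+\mathbb Z$, and this point is uniform in the window. If it lies in the interval of $u_i$, then $u_i\in S$. Hence $\mathbf E_\xi[c_{u_j}(S)]\ge W_j(1)$. As $\varphi(1)=\alpha$, it suffices to prove that $W_j\ge\varphi$ on $[0,1]$. We use induction on $j$.

For $j=0$, we have $W_0(r)=\min\{r,\alpha\}\ge\varphi(r)$, because $\varphi(r)\le r$ and $\varphi(r)\le\varphi(1)$.

For $j\ge1$, let $q=1-p_{u_{j-1},u_j}$, so that $b_j-b_{j-1}=q/\tau$. If $r\le q/\tau$, then $W_j(r)=r\ge\varphi(r)$. Otherwise, since $g_j=(1-q)g_{j-1}$ to the left of $b_{j-1}$,
$$
\begin{aligned}
W_j(r)&=\frac q\tau+(1-q)\,W_{j-1}\Big(r-\frac q\tau\Big)\\
&\ge\frac q\tau+(1-q)\,\frac{1-e^{q-\tau r}}{\tau}\\
&=\frac{1-(1-q)e^{q}\,e^{-\tau r}}{\tau}\;\ge\;\varphi(r).
\end{aligned}
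$$
The last step uses $(1-q)e^q\le1$. This proves (4).

Now let $v$ be any vertex of $G$, and choose $u\in U$ with $P(u,v)=c_v(U)$. By (3) and (4), $\mathbf E_\xi[c_v(S)]\ge\alpha\,c_v(U)$. Summing over $v$ and applying (2) gives
$$\mathrm{OPT}_N(G,k)\ge\mathbf E_\xi[\sigma(S)]\ge\mathbf E_\xi[c(S)]\ge\alpha\,c(U). \qquad ∎$$

The total length in Lemma 3 is random, while the seed budget must be respected in every outcome. We therefore choose $\tau$ according to the outcome. The map $\tau\mapsto\tau-1+e^{-\tau}$ is an increasing bijection of $(0,\infty)$ onto itself. Define $h:[0,\infty)\to\mathbb R$ by
$$h\big(\tau-1+e^{-\tau}\big):=\frac{\tau}{1-e^{-\tau}}\quad(\tau>0),\qquad h(0):=1 .$$
This function is continuous on $[0,\infty)$ and smooth on $(0,\infty)$. Taking $\tau=t$ shows that $h(1)=\rho$.

**Lemma 5.** *Let $x\ge0$. If $U$ can be partitioned into at most $k$ directed paths of total length at most $kx$, then $c(U)\le h(x)\,\mathrm{OPT}_N(G,k)$.*

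*Proof.* For $x>0$, choose $\tau$ with $\tau-1+e^{-\tau}=x$. In the notation of Lemma 4,
$$\alpha m+\frac\Lambda\tau\le k\cdot\frac{1-e^{-\tau}+x}{\tau}=k,$$
and $1/\alpha=h(x)$. So Lemma 4 gives the claim. The case $x=0$ follows by continuity. ∎

It remains to bound $\mathbf E[h(X)]$. The function $h$ is not concave on its whole domain, but its second derivative has a small upper bound.

**Lemma 6.** *We have $h'(1)>\frac78$, and for all $x\ge0$,*
$$h(x)\le\rho+h'(1)(x-1)+\frac{(x-1)^2}{16}.$$

*Proof.* Write $x=\tau-1+e^{-\tau}$, so that $dx/d\tau=1-e^{-\tau}$. Differentiating gives
$$h'(x)=\frac{1-(1+\tau)e^{-\tau}}{(1-e^{-\tau})^3},\qquad
h''(x)=\frac{e^{-\tau}\big(\tau-3+(2\tau+3)e^{-\tau}\big)}{(1-e^{-\tau})^5}.$$
At $\tau=t$, equation (1) yields
$$h'(1)=\frac{\beta}{(t-1)^3}>\frac{0.54}{0.85^3}>\frac78 .$$

We now show that $h''\le\frac18$ on $(0,\infty)$. The sign of $h''(x)$ is that of
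$$\gamma(\tau):=(\tau-3)e^\tau+2\tau+3 .$$
We have $\gamma(0)=\gamma'(0)=0$ and $\gamma''(\tau)=(\tau-1)e^\tau$, so $\gamma\le0$ on $[0,1]$. On $[1,2]$, the function $\gamma$ is convex, with $\gamma(1)\le0$ and $\gamma(2)=7-e^2<0$. Hence $h''(x)\le0$ whenever $\tau\le2$.

For $\tau\ge2$, we have $(2\tau+3)e^{-\tau}\le7e^{-2}<1$ and $(\tau-2)e^{-\tau}\le e^{-3}$. Therefore
$$h''(x)\le\frac{(\tau-2)e^{-\tau}}{(1-e^{-\tau})^5}\le\frac{e^{-3}}{(1-e^{-2})^5}<\frac{0.05}{0.48}<\frac18 .$$

Taylor's theorem at $1$ gives the stated inequality for $x>0$, and continuity extends it to $x=0$. ∎

*Proof (of Theorem 2).* Apply Lemma 3 to an optimal deterministic policy, and apply Lemma 5 to each outcome of $(U,X)$. This gives
$$\mathrm{OPT}_A(G,k)\le\mathbf E[c(U)]\le\mathbf E[h(X)]\cdot\mathrm{OPT}_N(G,k).$$
By Lemma 6 and property 2 of Lemma 3,
$$
\begin{aligned}
\mathbf E[h(X)]&\le\rho+h'(1)\,\mathbf E[X-1]+\frac{\mathbf E[(X-1)^2]}{16}\\
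&\le\rho-\frac{7}{8k}+\frac1{16k}\\
&\le\rho-\frac4{5k}. \qquad ∎
\end{aligned}
$$

## 4 Lower Bound for In-Arborescence

We now construct LT instances whose ratios approach $\rho$. The starting point is the directed path of [CP19], on which an adaptive policy spends one seed to restart the cascade after each blocked edge. We attach a side branch at every possible restart. In the LT model, seeding this branch restarts the cascade with certainty, so the policy collects the branch at no extra cost.

Fix $k\ge1$ and an integer $N\ge4$. Let $p=1-1/N$ and $B=\lfloor\beta N\rfloor-1$. By (1), $B\ge1$. The instance $G_{k,N}$ has two kinds of parts.

- The *spine* is a directed path $v_1\to v_2\to\dots\to v_{kN}$ whose edges have weight $p$.
- For each $2\le i\le kN$, *leg $i$* is a directed path on $B$ new vertices whose edges have weight $1$. Its last vertex has an edge of weight $1/N$ to $v_i$.

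This is an in-arborescence with root $v_{kN}$ and in-degree at most two. For $i\ge2$, exactly one of the two in-edges of $v_i$ is live. The spine edges have different heads, so they are blocked independently, each with probability $1/N$.

**Lemma 7.** $\mathrm{OPT}_A(G_{k,N},k)\ge(k-1)B+kN-\frac12N\sqrt k$.

*Proof.* Seed $v_1$ first. In each later round, if some spine vertex is inactive, let $v_i$ be the first such vertex and seed the first vertex of leg $i$. If the whole spine is active, seed the first vertex of any unused leg. There are $kN-1\ge k-1$ legs, so one is always available.

In the first case, $v_{i-1}$ is active and $v_i$ is not. Thus the edge $(v_{i-1},v_i)$ is blocked, and the edge from leg $i$ to $v_i$ is live. In particular, leg $i$ is unused. The new seed activates this leg and $v_i$, and the cascade continues along the spine until the next blocked edge or the root. In both cases, the round activates $B$ new leg vertices. The legs therefore contribute $(k-1)B$ in total.

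To count spine vertices, extend the sequence of spine edges to an infinite sequence of independent trials, each blocked with probability $1/N$. The blocked edges cut the extended spine into runs. The numbers of vertices in successive runs are independent geometric variables on $\{1,2,\dots\}$, with mean $N$ and variance $N(N-1)$.

Let $Z$ be the total number of vertices in the first $k$ runs. The policy activates $\min\{Z,kN\}$ spine vertices. Since $\mathbf E[Z]=kN$,
$$\mathbf E\min\{Z,kN\}=kN-\tfrac12\mathbf E|Z-kN|\ge kN-\tfrac12\sqrt{\operatorname{Var}Z}\ge kN-\tfrac12N\sqrt k. \qquad ∎$$

A non-adaptive seed set does not know which legs are connected to the spine, so it gains little on the spine by seeding a leg.

**Lemma 8.** $\mathrm{OPT}_N(G_{k,N},k)\le kN\Big(\beta+e^{-t}\frac{N}{N-1}\Big)$.

*Proof.* Let $|S|\le k$. Since $R(S)=\bigcup_{s\in S}R(\{s\})$, the spread of $S$ is at most the joint spread of its spine seeds plus the individual spreads of its leg seeds.

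A leg seed activates at most $B$ leg vertices. In expectation, it activates at most $\frac1N\sum_{j\ge0}p^j=1$ spine vertices. Its spread is therefore at most $B+1\le\beta N$.

Let the spine seeds be $v_{i_1},\dots,v_{i_m}$, where $i_1<\dots<i_m$. Put $i_{m+1}=kN+1$ and $d_j=i_{j+1}-i_j$, so that $\sum_jd_j\le kN$. The joint spread of these seeds is
$$\sum_{j=1}^m\big(1+p+\dots+p^{d_j-1}\big)=N\sum_{j=1}^m\big(1-p^{d_j}\big).$$

The concave function $1-e^{-x}$ lies below its tangent at $t$, which is $\beta+e^{-t}x$. Also $p\ge e^{-1/(N-1)}$, because $1/p=1+\frac1{N-1}$. Hence
$$1-p^{d_j}\le1-e^{-d_j/(N-1)}\le\beta+e^{-t}\frac{d_j}{N-1}.$$
Adding the contributions of all seeds gives
$$\sigma(S)\le(k-m)\beta N+m\beta N+e^{-t}\frac{N}{N-1}\,kN,$$
which is the stated bound. ∎

*Proof (of Theorem 1).* The upper bound on $AG_{\rm LT}(k)$ is a special case of Theorem 2. For the lower bound, combine Lemmas 7 and 8 and let $N\to\infty$ with $k$ fixed. Since $B/N\to\beta$, equation (1) gives
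$$
\begin{aligned}
AG_{\rm LT}(k)&\ge\frac{(k-1)\beta+k-\frac12\sqrt k}{k\,(\beta+e^{-t})}\\
&=\frac{t(t-1)}{(t-1)^2}-\frac{1}{(t-1)^2}\Big(\frac\beta k+\frac1{2\sqrt k}\Big)\\
&\ge\rho-\frac2{\sqrt k}.
\end{aligned}
$$
The last step uses $\beta+\frac12<1.1$ and $(t-1)^2>0.7$. All the instances $G_{k,N}$ have in-degree at most two. Taking the supremum over $k$ in the two bounds yields $AG_{\rm LT}=\rho$. ∎

## 5 Discussions and Open Questions

Theorem 1 shows that $\rho$ is approached only as the budget grows, and that no instance attains it. The difference $\rho-AG_{\rm LT}(k)$ lies between orders $1/k$ and $1/\sqrt k$. In our construction, the larger error comes from fluctuations in the distance that $k$ cascades travel along the spine. We expect this loss to be unavoidable.

**Conjecture 1.** On in-arborescences, $\rho-AG_{\rm LT}(k)=\Theta(1/\sqrt k)$.

Theorem 2 is tight for the class of monotone models as $k\to\infty$, but individual models can have smaller gaps. The bounds of [CP19] and [dAH26] place the IC gap on in-arborescences in $[\frac e{e-1},2]$, and our results do not determine it.

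Finally, Lemma 3 relies on every vertex having out-degree at most one. This makes the fresh edges form paths, and it limits each round to one failure. Neither property holds on general bi-directed forests. It would be interesting to know whether the LT gap on that class exceeds $\rho$.
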